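\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\e{\mathrm{e}}
\def\one{\mathbf{1}}
\def\bT{\mathbf{T}}
\def\gA{\gamma_{\mathrm{AMP}}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}
\title{The limits of spectral methods and message passing for the planted $k$-densest sub-hypergraph problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computational threshold of the planted $k$-densest sub-hypergraph problem on $p$ nodes, when the order $d$ may grow with $p$. Our main result is an unconditional lower bound for \emph{all spectral methods} of a given dimension, that is, for the norm of any matrix whose entries are bounded-degree polynomials of the data. For $d\gg\log p$, an explicit algorithm matches it up to a constant factor in the logarithm of the dimension. For $d=2$, the same argument shows that no spectral method of polynomial dimension detects a planted clique of size $o(\sqrt p)$, a conclusion that the usual reduction to low-degree polynomials cannot give. We then find where the threshold predicted from approximate message passing is valid. If $k$ is polynomially larger than $\sqrt{pd^3}$, it is attained in nearly linear time and is sharp for low-degree polynomials. If $k$ is polynomially smaller and $d\gg\log p$, it is beaten in polynomial time by a superpolynomial factor.
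\end{abstract}

\section{Introduction}
In many high-dimensional estimation problems, efficient algorithms need a much stronger signal than exhaustive search. The best algorithms known usually belong to one of two families. Approximate message passing (AMP) refines an estimate of each coordinate. Spectral methods arrange the data in a large matrix and look for an outlying eigenvalue. Neither family dominates the other, and for the second there is always the possibility that a better matrix has been overlooked.

Corinzia, Penna, Szpankowski and Buhmann \cite{cpsb} compared the two families on the following problem. The hyperedges of the complete $d$-uniform hypergraph on $p$ nodes carry independent Gaussian weights. Those inside a hidden set of $k$ nodes have mean $\beta$, and the task is to find the set. A distinctive feature of their setting is that $d$ may grow with $p$. They normalized the signal-to-noise ratio (snr) $\gamma$ so that the statistical threshold is of constant order, and predicted from state evolution the algorithmic threshold
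\begin{equation}\label{eq:gamp}
\gA=\sqrt{\frac{(p/k)^{d-1}}{2\e\, d(d-1)\log p}} .
\end{equation}
We ask when \eqref{eq:gamp} is the computational threshold, and how much the best possible matrix can do.

\subsection{Contribution}
Throughout, ``polynomial'' time and dimension refer to the input size $N=\binom pd$.

(i) We determine the power of spectral methods of dimension $p^{\ell}$. Their threshold is
\[
\beta^2\approx d!\,\Big(\frac{k}{\sqrt p}+\Theta(\sqrt\ell)\Big)^{-2d},
\]
in the sense of Theorems~\ref{th:UB} and~\ref{th:LB}. Thus a matrix of this dimension is worth $\Theta(\sqrt{p\ell})$ extra planted nodes. The lower bound assumes no symmetry or structure of the matrix.

(ii) The lower bound loses no logarithmic factor, which makes it informative for graphs too. No spectral method of polynomial dimension detects a planted clique or hyperclique of size $o(\sqrt p)$ (Theorem~\ref{th:clique}). For graphs this is best possible.

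(iii) We show that the validity of \eqref{eq:gamp} changes at $k\approx\sqrt{pd^3}$ (Theorem~\ref{th:phase}). Above this scale, a form of AMP recovers the set exactly at $(1+\epsilon)\gA$, while low-degree polynomials fail at $(1-\epsilon)\gA$. Below it, for $d\gg\log p$, polynomial time suffices at $\gA(1+\zeta\sqrt{pd}/k)^{-d}$ for every constant $\zeta$. All spectral methods of polynomial dimension fail as soon as $\zeta\to\infty$.

\subsection{Related Work}
The statistical thresholds of the model are studied in \cite{cpsb,nwz}. The rigorous computational results that we know of take $d$ fixed. For $d=2$ and $k\gg\sqrt p$, message passing attains \eqref{eq:gamp} \cite{dm,hwx} and low-degree polynomials do not beat it \cite{sohnwein}. Fu and Sohn \cite{fusohn} recently established the same threshold for every fixed $d$, with a low-degree lower bound and a color-coding algorithm for almost exact recovery. For fixed $d$ and $k\ll\sqrt p$, limited exhaustive search does better than \eqref{eq:gamp} \cite{luozhang,choo}. The range $\sqrt p\ll k\ll\sqrt{pd^3}$ is empty at fixed $d$. Our algorithm for it applies the Kikuchi matrix of \cite{wem} (see also \cite{hastings}) to a contraction of the data to an intermediate order.

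Montanari, Reichman and Zeitouni \cite{mrz} proved lower bounds for tests based on the eigenvalues of the data matrix itself. Matrices with arbitrary low-degree entries were studied in \cite{hkprss}. The standard way to rule them out is to pass to the trace of a power, which is a polynomial of degree logarithmic in the dimension \cite{kwb}. Remark~\ref{rem:ld} explains why this cannot prove Theorem~\ref{th:clique}. Cliques of size $c\sqrt p$ can be found in polynomial time for every $c>0$ \cite{aks}; see \cite{km} for recent improvements. The matching lower bound is known for the Lov\'asz--Schrijver hierarchy \cite{fk}, while the sum-of-squares bound of \cite{barak} holds at size $p^{1/2-o(1)}$.

Our lower bound combines two classical ideas: the ``pretty good measurement'' of quantum information \cite{pgm} and Delsarte's linear programming method \cite{delsarte}. Viewing a low-dimensional vector as a quantum encoding is familiar from \cite{kdw}. The quantity that results is a reweighted overlap, reminiscent of the Franz--Parisi criterion \cite{fp}.

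\section{Setting}
Let $\mathcal C_{p,k}=\{x\in\{0,1\}^p:\sum_i x_i=k\}$. Draw $x$ uniformly from $\mathcal C_{p,k}$ and let $S$ be its support. For each $d$-subset $e\subset[p]$, where $d\ge2$, we observe
\begin{equation}
Y_e=\beta X_e+Z_e,\qquad X_e=\prod_{i\in e}x_i,
\end{equation}
with independent standard Gaussians $Z_e$. The parameters are known. We write $\P$ for this law and $\Q$ for the law with $\beta=0$. \emph{Exact recovery} means returning $S$ with probability $1-o(1)$. Running times count arithmetic operations.

The \emph{rate} of a sequence $q=q_p$ is $\alpha_q=\lim\log q/\log p$. We assume throughout that
\[
0\le\alpha_d<\alpha_k<1 .
\]
Put $\rho=k/p$, and let $\mu=k^2/p$ be the mean overlap of two independent solutions. The normalized snr of \cite{cpsb} and our main parameter are
\[
\gamma^2=\frac{\beta^2\binom kd}{2k\log p},\qquad
\Gamma(\ell)=\frac{(\sqrt\mu+\sqrt\ell)^{2d}}{d!}.
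\]
With $(k)_d$ the falling factorial, direct substitution gives
\begin{equation}\label{eq:convert}
\frac{\gamma^2}{\gA^2}=\beta^2\,\Gamma(0)\,\frac{\e\, d(d-1)}{\mu}\,\frac{(k)_d}{k^d},
\qquad \frac{(k)_d}{k^d}=\e^{-O(d^2/k)} .
\end{equation}

\begin{definition}[Spectral method]\label{def:spec}
A spectral method of dimension $\Delta=\Delta_p$ is a sequence of symmetric $\Delta\times\Delta$ matrices $M(Y)$ whose entries are real polynomials in $Y$ of degree at most $r$, where $r\ge1$ does not depend on $p$. It \emph{detects} if there are thresholds $\tau=\tau_p>0$ and a constant $\epsilon>0$ such that its operator norm satisfies
\[
\Q(\|M\|>\tau)\to0\qquad\text{and}\qquad\limsup_{p\to\infty}\P(\|M\|>(1+\epsilon)\tau)>0 .
\]
\end{definition}

\begin{remark}
The coefficients are arbitrary and need not be efficiently computable. Rectangular matrices are covered by symmetrization, and maxima of norms by block-diagonal matrices. The class therefore contains tensor unfoldings, Kikuchi matrices, bounded-size subgraph counts and scans over subsets of nodes.
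\end{remark}

\section{Spectral Bounds}

\subsection{Upper bound (exact recovery)}
\begin{theorem}\label{th:UB}
Let $\ell\ge4d$ be an integer with $\alpha_\ell<\alpha_k$. If
\[
\beta^2\,\Gamma(\ell/400)\ge100(\mu+\ell)\,\ell\log p,
\]
then exact recovery is possible in time $p^{O(\ell)}$. Moreover, a spectral method of degree one and dimension at most $p^{\ell+1}$ detects.
\end{theorem}

The algorithm tests each node using the hyperedges through it. Counting weighted degrees would sum out all $d-1$ remaining indices, and a tensor-PCA algorithm would keep all of them. For $\ell\lesssim\mu$ the best choice lies in between: we keep on the order of $d\sqrt{\ell/\mu}$ indices.

\subsection{Lower bounds (failure of all spectral methods)}
\begin{theorem}\label{th:LB}
Let $\alpha_\ell<\alpha_k$ and $\ell/d\to\infty$, and put $C_0=1+18/(\alpha_k-\alpha_\ell)$. If $\beta^2\,\Gamma(C_0\ell)=O(1)$, then no spectral method of dimension at most $p^\ell$ detects.
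\end{theorem}

In the \emph{planted clique} model, the $Y_e$ are independent uniform bits under $\Q$. Under $\P$, the bits with $e\subset S$ are set to one. Definition~\ref{def:spec} applies without change.

\begin{theorem}\label{th:clique}
Let $d$ be fixed and $k=o(\sqrt p)$. No spectral method of dimension $p^{O(1)}$ detects in the planted clique model, nor in the Gaussian model with $\beta=O(1)$.
\end{theorem}

\begin{remark}\label{rem:ld}
Take $d=2$. The test of \cite{aks} restricts the signed adjacency matrix to the common neighborhood of each set of $t$ nodes. This is a spectral method of dimension at most $p^{t+1}$, and it detects cliques of size $c\sqrt p$ once $t$ is a large enough constant. So Theorem~\ref{th:clique} is tight.

Bounds on polynomials of degree $\log p$ do not reach this far. Graphs on $s=\lceil\sqrt{\log p}\,\rceil$ nodes contribute $(1-o(1))\mu^s2^{\binom s2}/s!$ to the squared norm of the low-degree likelihood ratio. This diverges for $k=2^{-s/8}\sqrt p$.
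\end{remark}

Both theorems rest on the following object.

\begin{definition}\label{def:coupling}
Let $x,y$ be independent and uniform in $\mathcal C_{p,k}$. A \emph{$\Delta$-coupling} is a positive semidefinite kernel $K$ on $\mathcal C_{p,k}$ with nonnegative entries such that $\E K(x,y)=1$ and $\E K(x,x)\le\Delta$. We write $J=\<x,y\>$ and $\E_K[\,\cdot\,]=\E[K(x,y)\,\cdot\,]$.
\end{definition}

The proof has three steps. First, the extreme eigenvectors of $\E[M\mid x]$ define a $\Delta$-coupling. The norm of this matrix is bounded by a second moment of \emph{constant} degree under the coupling, with no factor depending on $\Delta$ (Lemma~\ref{le:coupling}). Second, under any $p^\ell$-coupling the overlap $J$ has moments no larger than those of a Poisson variable of mean $(\sqrt\mu+O(\sqrt\ell))^2$ (Lemma~\ref{le:overlap}). Third, the eigenvectors of $M$ itself also depend on the noise. We handle this by conditioning on all but a small part of the noise. The details are in Appendix~\ref{app:proofs}.

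\section{Thresholds via Approximate Message Passing}\label{sec:amp}

\subsection{The AMP procedure}
Let $m=d-1$ and $\lambda=\beta^2\mu^m/m!$. If $d^2=o(k)$, then \eqref{eq:convert} reads
\begin{equation}\label{eq:lambda}
\gamma^2/\gA^2=(1+o(1))\,\e\, m\lambda .
\end{equation}
Suppose $\gamma\ge(1+\epsilon)\gA$, and put $\omega=(1+\epsilon)/\e$. Rotating $Y$ together with fresh Gaussian noise splits it into two instances with the same $S$ and independent noises, whose values of $\lambda$ add up to the original one. We arrange that $Y'$ has $m\lambda'=\omega$. For large $p$, the other instance $Y''$ then has $m\lambda''\ge\epsilon/(2\e)$.

The symmetric tensors in $(\R^p)^{\otimes d}$ have a standard orthonormal basis indexed by $d$-multisets. Let $\bT$ have coordinates $Y'_e$ on the sets, and fresh standard Gaussian coordinates on the other multisets. For a tensor $\phi$ of order $m$, define $\bT\{\phi\}\in\R^p$ by $\<\bT\{\phi\},z\>=\sqrt d\,\<\bT,\phi\otimes z\>$. The state evolution is
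\begin{equation}\label{eq:se}
b_0=0,\qquad b_{t+1}=\omega\e^{b_t},\qquad a_t=b_t/m,\qquad c_{t+1}=\sqrt{a_{t+1}-a_t}.
\end{equation}
Let $\bar b=\log(d\log^2p)$ and $\bar a=\bar b/m$, and let $t^*$ be the first index with $b_{t^*}\ge\bar b$. Put $L=\exp((\log p)^{2/3})$ and $f(u,a)=\exp(\min\{u,\log L\}-a/2)$, applied entrywise.

Start from $u_0=0$ and $w_0=\one$. At step $t<t^*$, let $P_t$ be the projection onto the span of $w_0,\dots,w_t$. Let $\phi_0,\dots,\phi_t$ be the Gram--Schmidt orthonormalization of $w_0^{\otimes m},\dots,w_t^{\otimes m}$, and set
\begin{equation}\label{eq:amp}
u_{t+1}=u_t+c_{t+1}(I-P_t)\bT\{\phi_t\},\qquad w_{t+1}=f(u_{t+1},a_{t+1}).
\end{equation}
The projection takes the place of the Onsager correction, in the spirit of \cite{bolthausen,mw}. At the last step, use instead
\[
w=f\big(\theta u_{t^*}+\sqrt{\bar a(1-\theta)}\,\xi,\ \bar a\big),\qquad\theta=\bar a/a_{t^*},
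\]
where $\xi$ is a fresh standard Gaussian vector. Output the nodes $i$ with
\begin{equation}\label{eq:output}
\sum_{e\ni i}Y''_e\prod_{j\in e\setminus\{i\}}w_j\ \ge\ 2\|w\|^m\sqrt{(\log p)/m!}.
\end{equation}

\subsection{Sharp threshold}
The \emph{Bernoulli prior} has independent $x_i$ of mean $\rho$. It is the prior under which \eqref{eq:gamp} was derived in \cite{cpsb}.

\begin{theorem}\label{th:amp}
Let $2\alpha_d<\alpha_k$ and fix $\epsilon\in(0,1)$. If $\gamma\ge(1+\epsilon)\gA$, the procedure above achieves exact recovery in $O(d^2N\log^*p)$ operations. This holds under both the uniform and the Bernoulli prior.
\end{theorem}

\begin{theorem}\label{th:ld}
Fix $\epsilon\in(0,1)$ and take the Bernoulli prior. If $\gamma\le(1-\epsilon)\gA$ and $p$ is large, every polynomial $g$ of degree at most $\epsilon\mu/d^2$ satisfies
\[
\E(g(Y)-x_1)^2\ge\rho-\e^{1/(d-1)}\rho^2 .
\]
\end{theorem}

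The best constant estimator has error $\rho-\rho^2$, so such polynomials are asymptotically useless. Both theorems are proved in Appendix~\ref{app:amp}.

\section{Phase Diagram and Discussion}
\begin{theorem}\label{th:phase}
(i) Suppose $3\alpha_d<2\alpha_k-1$ and fix $\epsilon\in(0,1)$. For $\gamma\ge(1+\epsilon)\gA$, exact recovery is possible in time $N^{1+o(1)}$. For $\gamma\le(1-\epsilon)\gA$, the bound of Theorem~\ref{th:ld} holds up to degree $p^{c}\log N$, for some constant $c>0$.

(ii) Suppose $3\alpha_d>2\alpha_k-1$ and $d/\log p\to\infty$. Write
\begin{equation}\label{eq:zeta}
\gamma=\gA\Big(1+\zeta\,\frac{\sqrt{pd}}k\Big)^{-d},\qquad\zeta=\zeta_p\ge0 .
\end{equation}
If $\zeta=O(1)$, exact recovery is possible in time $N^{O(1)}$, and a spectral method of dimension $N^{O(1)}$ detects. If $\zeta\to\infty$, no spectral method of dimension $N^{O(1)}$ detects.
\end{theorem}

For example, take $k=p^{0.8}$. The prediction of \cite{cpsb} is sharp for $d=p^{0.1}$. For $d=p^{0.3}$, it is beaten in polynomial time by a factor $\exp(\zeta p^{0.15})$, for every constant $\zeta$.

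The snr in \eqref{eq:zeta} equals $p^{O(1)}(\sqrt{k/p}+\zeta\sqrt{d/k})^{-d}$. So in case (ii), spectral methods of polynomial dimension still stay a factor $N^{\Omega(1)}$ above the statistical threshold. This gap is widest at $k\approx\sqrt{pd}$.

Our lower bounds concern classes of algorithms, not all polynomial-time algorithms. Definition~\ref{def:spec} does not cover entries of growing degree. Nor does it cover tests on the largest eigenvalue when the smallest one is much larger in magnitude, and we claim no lower bound for sum-of-squares. We also leave open the exact constant in front of $\ell$ and the behavior inside the window $3\alpha_d=2\alpha_k-1$.

\appendices
\section{Postponed proofs}\label{app:proofs}

\subsection{Proof of the Upper Bound}
\begin{proof}[Proof of Theorem~\ref{th:UB}]
Put $m=d-1$ and $B=(\sqrt\mu+\sqrt\ell/20)^2$. For each node $v$ we construct a symmetric matrix of dimension at most $p^\ell$, linear in $Y$, of the form
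\[
M_v=x_vD_v+\sum_ig_iA_i,\qquad\Big\|\sum_iA_i^2\Big\|\le\sigma^2 .
\]
Here the $g_i$ are independent standard Gaussians and $\sigma$ does not depend on $v$. We will show that, with probability $1-o(1)$,
\begin{equation}\label{eq:snr}
\frac{\|D_v\|^2}{\sigma^2}\ge\frac{\beta^2B^m}{2\,d!}=\frac{\beta^2\Gamma(\ell/400)}{2B}\qquad\text{for all }v\in S .
\end{equation}
By hypothesis the right side is at least $18(\ell+3)\log p$. Let $\tau=\sigma\sqrt{2(\ell+3)\log p}$. By Lemma~\ref{le:tropp}, all $p$ noise matrices have norm at most $\tau$ with probability at least $1-2p^{-2}$. Then $\|M_v\|\le\tau$ for $v\notin S$ and $\|M_v\|\ge2\tau$ for $v\in S$. This recovers $S$ in time $p^{O(\ell)}$, and it shows that $\bigoplus_vM_v$ detects.

\emph{Case $\ell\ge16\mu$.} Let $M_v$ be diagonal, indexed by the $\ell$-sets $U\not\ni v$, with entries $\sum_{v\in e\subset U\cup\{v\}}Y_e$. Then $\sigma^2=\binom\ell m$ and $\|D_v\|=\beta\binom\ell m$. Since $\binom\ell m\ge(3\ell/4)^m/m!$ and $B\le3\ell/4$, we get \eqref{eq:snr}.

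\emph{Case $\ell<16\mu$.} Split the nodes into fixed pairs $a=(a^+,a^-)$, leaving out at most one node, and discard the pair that contains $v$. Put $z_a=x_{a^+}-x_{a^-}$, and let $\kappa$ be the number of nonzero $z_a$. The expected number of planted nodes with a planted partner is at most $\rho k$. Hence $\kappa\ge k/2$ for all $v$, with probability $1-o(1)$.

Fix an even $j=2h\le m$. For a set $I$ of $j$ pairs, let
\[
T_I=\Big[2^j\binom{p-1-2j}{m-j}\Big]^{-1/2}\sum_{e\ni v}Y_e\prod_{a\in I}\big(1_{\{a^+\in e\}}-1_{\{a^-\in e\}}\big).
\]
The coefficient vectors have unit norm. They are orthogonal for $I\ne I'$, because swapping the nodes of a pair in $I\setminus I'$ negates one and fixes the other. So the $T_I$ are independent given $x$, with variance one. If $z_a=0$ for some $a\in I$, the same swap shows that $T_I$ has mean zero. Otherwise, a contributing hyperedge inside $S$ contains $v$ and the planted node of each pair in $I$. Thus $\E[T_I\mid x]=x_v\,b\prod_{a\in I}z_a$, where $b>0$ and
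\[
b^2=\frac{\beta^2\binom{k-1-j}{m-j}^2}{2^j\binom{p-1-2j}{m-j}}\ge\frac{\beta^2\mu_0^{m-j}}{2^j(m-j)!},\qquad\mu_0=\frac{(k-d)^2}p .
\]

Index $M_v$ by the $\ell$-sets of pairs. Its $(U,U')$ entry is $T_{U\triangle U'}$ if $|U\triangle U'|=j$, and zero otherwise. The square of the coefficient matrix of $T_I$ is diagonal, with entries $1_{\{|U\cap I|=h\}}$. We may therefore take $\sigma^2=\binom\ell h(p/2)^h/h!$. Testing against the vector $(\prod_{a\in U}z_a)_U$ gives $\|D_v\|\ge b\binom\ell h\binom{\kappa-\ell}h$. Using $\ell-h\ge\ell/2$, $\kappa-\ell-h\ge k/4$ and $h!^2\le j!$, we obtain
\[
\frac{\|D_v\|^2}{\sigma^2}\ge b^2\,\frac{(\mu\ell/16)^h}{h!^2}\ge\frac{\beta^2}{m!}\binom mj\mu_0^{m-j}\Big(\frac{\sqrt{\mu\ell}}8\Big)^j .
\]
Choose the even $j$ that maximizes the last expression. As $\mu_0\ge\sqrt{\mu\ell}/8$, the even terms carry at least half of the binomial sum. So the maximum is at least $\beta^2(\mu_0+\sqrt{\mu\ell}/8)^m/(2\,d!)$. Finally, $\mu-\mu_0\le2kd/p=o(\sqrt{\mu\ell})$ and $B\le\mu+0.11\sqrt{\mu\ell}$. This proves \eqref{eq:snr}.
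\end{proof}

\subsection{Proofs of the Lower Bounds}
\begin{lemma}\label{le:coupling}
Let $Q$ and $(P_x)_{x\in\mathcal C_{p,k}}$ be laws on $\R^N$. Assume that $Q$ has all moments and that $dP_x/dQ\in L^2(Q)$. Let $M$ be a symmetric $\Delta\times\Delta$ matrix of polynomials of degree at most $r$, and let $q\ge2$ be even. Let $\mathcal L_x$ be the projection of $dP_x/dQ$ onto the polynomials of degree at most $qr$. Then there is a $\Delta$-coupling $K$ such that
\[
\E_x\|\E_{P_x}M\|^q\le\big(\E_K\<\mathcal L_x,\mathcal L_y\>_{L^2(Q)}\big)^{1/2}\big(\E_Q\|M\|^{2q}\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\psi_x$ be a unit eigenvector of $\E_{P_x}M$ for an eigenvalue of largest modulus. Put $\Sigma=\E_x\psi_x\psi_x^\top$, so that $\tr\Sigma=1$. Negative powers of $\Sigma$ are taken on its range, which contains every $\psi_x$. Define
\[
K(x,y)=\<\psi_x,\Sigma^{-1/2}\psi_y\>^2 .
\]
This kernel is nonnegative, and it is positive semidefinite by the Schur product theorem. Also $\E_yK(x,y)=\|\psi_x\|^2=1$. By Cauchy--Schwarz,
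\[
\E K(x,x)\le\E\<\psi_x,\Sigma^{-1}\psi_x\>=\operatorname{rank}\Sigma\le\Delta .
\]
So $K$ is a $\Delta$-coupling.

Let $R=\E_x[\mathcal L_x\psi_x\psi_x^\top]$. Jensen's inequality, applied to $P_x$ and to the spectral measure of $M$, gives
\[
\E_x\|\E_{P_x}M\|^q\le\E_x\E_{P_x}\<\psi_x,M^q\psi_x\>=\E_Q\tr(RM^q).
\]
The equality holds because $M^q$ has degree at most $qr$. By H\"older's inequality for Schatten norms, $\|\Sigma^{1/4}M^q\Sigma^{1/4}\|_F\le\|M\|^q$. Hence
\[
\tr(RM^q)\le\|\Sigma^{-1/4}R\,\Sigma^{-1/4}\|_F\,\|M\|^q .
\]
Expanding the square shows that $\E_Q\|\Sigma^{-1/4}R\,\Sigma^{-1/4}\|_F^2=\E_K\<\mathcal L_x,\mathcal L_y\>$. Cauchy--Schwarz under $Q$ completes the proof.
\end{proof}

\begin{lemma}\label{le:overlap}
Let $\ell\ge1$ and $\alpha_\ell<\alpha_k$. Put
\[
\eta=(\alpha_k-\alpha_\ell)/3,\qquad t_0=\lceil(\ell+1)/\eta\rceil,\qquad B=(\sqrt\mu+\sqrt{2t_0})^2 .
\]
For large $p$, the following hold uniformly over all $p^\ell$-couplings $K$.

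(a) $\E_KJ^n\le(B+n)^n$ for all integers $1\le n\le kp^{-\eta}$.

(b) If $\ell$ and $n$ are fixed and $\mu\to0$, then $\E_KJ^n\le t_0^n+o(1)$.
\end{lemma}
\begin{proof}
Let $F_s=\E_K(J)_s$ and $F_s^0=\E(J)_s=(k)_s^2/(p)_s$. Regard kernels as operators on $L^2(\mathcal C_{p,k})$ with the uniform probability measure. Let $\Pi_t$ be the projection onto the $t$-th space of Lemma~\ref{le:johnson}. The numbers $\nu_t=\tr(K\Pi_t)$ are nonnegative, with $\nu_0=1$ and $\sum_t\nu_t\le p^\ell$. That lemma gives
\[
G_s:=\frac{F_s}{F_s^0}=\sum_t\nu_t\Lambda_{s,t},\qquad
\Lambda_{s,t}=\frac{(s)_t\,(p-k)_t}{(k)_t\,(p-s)_t}\le\Big(\frac sk\Big)^t .
\]
In particular $G_s\ge1$.

Take $t_0<s\le kp^{-\eta}$. The terms with $t>t_0$ contribute at most $p^{\ell-\eta t_0}\le1/p$ to $G_s$. For $t\le t_0$,
\[
\frac{\Lambda_{s,t}}{\Lambda_{s-1,t}}\le\frac s{s-t_0}\cdot\frac{p-s+1}{p-s+1-t_0}.
\]
Moreover $F^0_s/F^0_{s-1}=(k-s+1)^2/(p-s+1)$. Since $p\ge2k$, we have $(k-s+1)^2\le\mu\,(p-2(s-1))$. Together with $t_0\le s-1$, these facts give
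\begin{equation}\label{eq:ratio}
\frac{F_s}{F_{s-1}}\le\mu\Big(\frac s{s-t_0}+\frac1p\Big)\le\mu\Big(1+\frac{2t_0}{s-t_0}\Big).
\end{equation}

We now use $K\ge0$ to pass to small $s$. The quantity $F_s/F_{s-1}+s-1$ is the mean of $J$ under $\E_K$ tilted by $(J)_{s-1}$. Increasing $s$ by one tilts this law further by the increasing function $(J-s+1)_+$. So this quantity is nondecreasing in $s$.

Let $s_0=t_0+\lceil\sqrt{2\mu t_0}\,\rceil$. Since $\sqrt{\mu\ell}=k\sqrt{\ell/p}$, we have $s_0\le kp^{-\eta}$ for large $p$. For $1\le s\le s_0$, monotonicity and \eqref{eq:ratio} give
\[
\frac{F_s}{F_{s-1}}\le\frac{F_{s_0}}{F_{s_0-1}}+s_0-1\le\mu+2\sqrt{2\mu t_0}+t_0\le B .
\]
For $s>s_0$ the same bound follows from \eqref{eq:ratio} directly. Thus $F_s\le B^s$ for all $s\le kp^{-\eta}$.

Expand $J^n$ in falling factorials. The coefficient of $(J)_s$ is a Stirling number of the second kind, and is at most $\binom nsn^{n-s}$. This proves (a).

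For (b), \eqref{eq:ratio} shows that $F_s\to0$ for each fixed $s>t_0$. We have $J^n\le t_0^n+J^n(J)_{t_0+1}$. The identity $J\,(J)_s=(J)_{s+1}+s(J)_s$ writes the last term as a fixed linear combination of the $(J)_s$ with $s>t_0$. Its expectation therefore vanishes.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:LB} and~\ref{th:clique}]
In Theorem~\ref{th:LB}, put $\bar J=(\sqrt\mu+\sqrt{C_0\ell})^2$. Note that $2t_0\le(C_0-1)\ell$, and that $ds\le\ell$ eventually for each fixed $s$. In Theorem~\ref{th:clique}, choose a constant $\ell\ge1$ such that the dimension is at most $p^\ell$, and put $\bar J=t_0+1$. In both cases Lemma~\ref{le:overlap} gives $\E_KJ^{ds}\le\bar J^{ds}$ for each fixed $s$ and all large $p$. Hence, for each fixed $D$, all large $p$ and all $b$,
\begin{equation}\label{eq:adv}
\E_K\sum_{s\le D}\frac1{s!}\Big(b^2\binom Jd\Big)^s\le\exp\big(b^2\bar J^d/d!\big).
\end{equation}
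The right side does not depend on $D$ or $K$.

Let $M$ have degree at most $r$, suppose $\Q(\|M\|>\tau)\to0$, and fix $\epsilon>0$. Choose a constant $\theta\in(0,1)$ such that $\chi=1-2r^2(1-\theta)$ satisfies $\chi(1+\epsilon)>1$. We claim that there is a constant $C$ such that, for every fixed even $q$ and all large $p$,
\begin{equation}\label{eq:compare}
\chi^q\,\E_\P\|M\|^q\le C\big(\E_\Q\|M\|^{2q}\big)^{1/2}.
\end{equation}
Given this, Lemma~\ref{le:poly}(b) and Markov's inequality yield
\[
\limsup_{p\to\infty}\P(\|M\|>(1+\epsilon)\tau)\le C\,(\chi(1+\epsilon))^{-q}.
\]
Letting $q\to\infty$ shows that $M$ does not detect. It remains to prove \eqref{eq:compare}.

\emph{Gaussian model.} Write $Y=\theta Z'+\sqrt{1-\theta^2}\,W$ with $W=bX+Z''$. Here $b^2=\beta^2/(1-\theta^2)$, and $Z',Z''$ are independent standard Gaussian vectors. Let $f_x(z)=M(\beta X+z)$. In the notation of Lemma~\ref{le:poly}, $\E[M\mid x,Z']=U_\theta f_x(Z')$. Part (a) of that lemma gives
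\[
\chi^q\,\E_\P\|M\|^q\le\E\big\|\E[M\mid x,Z']\big\|^q .
\]
For fixed $Z'$, apply Lemma~\ref{le:coupling} to $M$ as a polynomial in $W$, with $P_x=\mathcal N(bX,I)$ and $Q=\mathcal N(0,I)$. The Hermite expansion of the likelihood ratio shows that $\<\mathcal L_x,\mathcal L_y\>$ equals the sum in \eqref{eq:adv} with $D=qr$. By hypothesis, the right side of \eqref{eq:adv} is bounded by a constant $C^2$. Averaging over $Z'$ with Jensen's inequality gives \eqref{eq:compare}.

\emph{Planted clique model.} Let $\delta=(1-\theta)/2$ and write $Y_e=\max\{Z'_e,W_e\}$. Under $\Q$, the $W_e$ and $Z'_e$ are independent Bernoulli variables with means $\delta$ and $\pi$, where $(1-\delta)(1-\pi)=1/2$. Under $\P$, the clique is planted in $W$. Let $f_x$ be $M$ as a function of the uniform bits $Y_e$ with $e\not\subset S$.

For such $e$, the squared correlation of $Y_e$ and $Z'_e$ is $\pi/(1-\pi)=\theta$. So taking the conditional expectation of $f_x$ given $Z'$, and then given $Y$, produces $U_\theta f_x$. Jensen's inequality and Lemma~\ref{le:poly}(a) again give $\chi^q\,\E_\P\|M\|^q\le\E\|\E[M\mid x,Z']\|^q$.

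For fixed $Z'$, the matrix $M$ has degree at most $r$ in $W$. The biased Fourier expansion gives
\[
\<\mathcal L_x,\mathcal L_y\>=\sum_{s\le qr}\binom{\binom Jd}s\Big(\frac{1-\delta}\delta\Big)^s .
\]
This is at most the sum in \eqref{eq:adv} with $b^2=1/\delta$, and we conclude as before.
\end{proof}

\subsection{Proof of the Phase Diagram}
\begin{proof}[Proof of Theorem~\ref{th:phase}]
We have $\log N=\Theta(d\log p)$. In case (i), $2\alpha_d<\alpha_k$ and $\mu/d^3$ has positive rate. The claims follow from Theorems~\ref{th:amp} and~\ref{th:ld}.

In case (ii), let $\varphi(\ell)=\log(1+\sqrt{\ell/\mu})$. By \eqref{eq:convert},
\[
\log\big(\beta^2\Gamma(\ell)\big)=2d\big[\varphi(\ell)-\varphi(\zeta^2d)\big]+O(\log p+d^2/k).
\]
For $\ell\ge d$ we have
\[
d\big[\varphi(4\ell)-\varphi(\ell)\big]\ge\tfrac13\min\big\{d,\sqrt{d^3/\mu}\big\}\gg\log p+d^2/k .
\]
If $\zeta\le H$ for a constant integer $H\ge1$, take $\ell=1600H^2d$. Then $\beta^2\Gamma(\ell/400)$ is superpolynomial in $p$, and Theorem~\ref{th:UB} applies with $p^{O(\ell)}=N^{O(1)}$.

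If $\zeta\to\infty$, choose $\ell$ with $\ell/d\to\infty$ and $\ell/d=o(\min\{\zeta^2,\log p\})$. Then $\beta^2\Gamma(C_0\ell)\to0$ and $p^\ell=N^{\omega(1)}$, so Theorem~\ref{th:LB} applies.
\end{proof}

\section{Useful lemmas}
\begin{lemma}[\cite{tropp}]\label{le:tropp}
Let $A_i$ be symmetric $\Delta\times\Delta$ matrices with $\|\sum_iA_i^2\|\le\sigma^2$, and let $g_i$ be independent standard Gaussians. Then $\|\sum_ig_iA_i\|\ge t$ with probability at most $2\Delta\e^{-t^2/2\sigma^2}$.
\end{lemma}

\begin{lemma}[Johnson scheme, {\cite[Ch.~6]{gm}}]\label{le:johnson}
Let $k\le p/2$. The functions on $\mathcal C_{p,k}$ decompose into orthogonal spaces $E_0,\dots,E_k$, with $E_0$ the constants, such that the following holds. For each $s\le k$, the matrix $\big(\binom{\<x,y\>}s\big)_{x,y}$ acts on $E_t$ as the scalar $\binom{k-t}{s-t}\binom{p-s-t}{k-s}$, which is zero for $t>s$.
\end{lemma}

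\begin{lemma}\label{le:poly}
Let $f$ be a polynomial of degree at most $r$ in independent standard Gaussians or uniform bits, with values in a finite-dimensional normed space. Write $\|f\|_q=(\E\|f\|^q)^{1/q}$ for $q\ge2$. Let $U_\theta$ be the noise operator, which multiplies the degree-$s$ Hermite or Fourier component by $\theta^s$.

(a) For $\theta\in[0,1]$, we have $\|U_\theta f\|_q\ge(1-2r^2(1-\theta))\|f\|_q$.

(b) If $r$ and $q$ are fixed and $\Pr(\|f\|>\tau)\to0$, then $\|f\|_q\le(1+o(1))\tau$.
\end{lemma}
\begin{proof}
(a) This argument is standard; see \cite{ei}. The map $\theta\mapsto U_\theta f$ is an $L^q$-valued polynomial of degree at most $r$. Its norm is at most $\|f\|_q$ on $[0,1]$. The Markov brothers' inequality, applied to each linear functional, bounds its derivative by $2r^2\|f\|_q$.

(b) Vector-valued hypercontractivity \cite[Sec.~3.2]{dlpg} gives $\|f\|_{2q}\le C_{q,r}\|f\|_q$, with a constant independent of the space. By Cauchy--Schwarz,
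\[
\|f\|_q^q\le\tau^q+C_{q,r}^q\,\|f\|_q^q\,\Pr(\|f\|>\tau)^{1/2}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:amp}}\label{app:amp}

\subsection{Analysis of the iteration}
\begin{proof}[Proof of Theorem~\ref{th:amp}]
Condition on $S$. Under either prior we may assume $\big||S|-k\big|\le\sqrt k\log p$. Implicit constants depend only on $\epsilon$. Let $\delta=\max\{\sqrt\rho,d/\sqrt k\}$, which is at most $p^{-c}$ for some $c>0$.

Since $\omega\e^b-b\ge\log(1+\epsilon)$ for all $b$, the increments of $b_t$ are bounded below. After a bounded number of steps $b_t$ grows like a tower, so $t^*=O(\log^*p)$. Therefore $\delta_t:=L^{5t+1}\delta$ is at most $p^{-c/2}$ for all $t\le t^*$. Also $\bar a=O(\log p)/d$ and $\bar a\le1+2\log\log p$. The tensor $\bT$ has $(1+o(1))N$ coordinates and each step needs one new contraction, which gives the running time.

\emph{Step 1: the noise is fresh.} Let $\mathbf G$ be the noise part of $\bT$. Take $z$ orthogonal to $w_0,\dots,w_t$. For $s\le t$ and any $z'$,
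\[
d\,\<\Sym(\phi_t\otimes z),\Sym(\phi_s\otimes z')\>=\<\phi_t,\phi_s\>\<z,z'\>,
\]
because every term that pairs $z$ with an index of $\phi_s$ vanishes. So the functionals of $\mathbf G$ read at step $t$ are orthonormal, and are orthogonal to all those read earlier. By Gaussian conditioning, on an enlarged probability space,
\[
(I-P_t)\mathbf G\{\phi_t\}=(I-P_t)g_{t+1},
\]
where $g_{t+1}\sim\mathcal N(0,I_p)$ is independent of the past. If Gram--Schmidt degenerates, we stop the procedure and take the remaining $g_t$ to be fresh. Step 3 shows that this has vanishing probability.

\emph{Step 2: ideal iterates.} Let $\hat u_t=\sum_{s\le t}c_s(c_sx+g_s)$ and $\hat w_t=\exp(\hat u_t-a_t/2)$. These vectors have independent coordinates. For $s\le t$, the mean of $\hat w_{s,i}\hat w_{t,i}$ is $\e^{a_s}$ for $i\notin S$ and $\e^{2a_s+a_t}$ for $i\in S$. The mean of $\hat w_{t,i}$ is $\e^{a_t}$ for $i\in S$. For $t<t^*$, all these variables have variance at most $\e^{O(\bar a)}=(\log p)^{O(1)}$. The planted coordinates shift the mean of $\<\hat w_s,\hat w_t\>/p$ by only $O(\rho\bar a\e^{3\bar a})$.

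By Chebyshev's inequality, with probability $1-o(1)$, for all $s\le t<t^*$,
\begin{equation}\label{eq:ideal}
\Big|\frac{\<\hat w_s,\hat w_t\>}p-\e^{a_s}\Big|\le\frac{L\delta}d,\qquad
\Big|\frac{\<\hat w_t,x\>}k-\e^{a_t}\Big|\le\frac{L\delta}d .
\end{equation}
With probability $1-o(1)$ we also have $\|P_tg_{t+1}\|\le\log p$ and $\|\hat u_t\|_\infty\le\log L$ for all $t<t^*$. The latter gives $\hat w_t=f(\hat u_t,a_t)$.

The ideal final input $\theta\hat u_{t^*}+\sqrt{\bar a(1-\theta)}\,\xi$ has law $\mathcal N(\bar ax,\bar aI)$. So it too is unaffected by the truncation, and its image $\hat w$ obeys the case $s=t$ of \eqref{eq:ideal} with $\bar a$ in place of $a_t$. We work on all these events.

\emph{Step 3: induction.} We show that for $t<t^*$,
\begin{equation}\label{eq:ind}
\Big|\frac{\<w_s,w_{s'}\>}p-\e^{a_s}\Big|\le\frac{\delta_t}d,\qquad
\Big|\frac{\<w_s,x\>}k-\e^{a_s}\Big|\le\frac{\delta_t}d\qquad(s\le s'\le t).
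\end{equation}
This holds for $t=0$. Assume it up to $t$.

The tensors $v_s=w_s^{\otimes m}/(p^m\e^{b_s})^{1/2}$ then have inner products $\e^{-|b_s-b_{s'}|/2}+O(\delta_t)$. Put $\pi_0=0$ and $\pi_s=\e^{-(b_s-b_{s-1})/2}$ for $s\ge1$; these numbers are bounded away from one. The tensors
\[
\tilde\phi_s=(v_s-\pi_sv_{s-1})/\sqrt{1-\pi_s^2}
\]
have inner products $1_{\{s=s'\}}+O(\delta_t)$. Hence $\phi_t$ is well defined, and $\phi_t=\tilde\phi_t+\sum_{s\le t}O(\delta_t)\tilde\phi_s$.

Let $\beta'$ be the bias of $Y'$. The signal part of $\bT\{w_s^{\otimes m}\}_i$ equals $x_i\beta'/\sqrt{m!}$ times the sum of $w_{s,j_1}\cdots w_{s,j_m}$ over tuples of distinct nodes of $S\setminus\{i\}$. As $0\le w_{s,j}\le L$, this sum lies between $(\<w_s,x\>-mL)^m$ and $\<w_s,x\>^m$. So the signal part of $\bT\{v_s\}_i$ is $x_i\sqrt{\lambda'\e^{b_s}}\,(1+O(\delta_t))$. By \eqref{eq:se}, $c_{t+1}^2=\lambda'\e^{b_t}(1-\pi_t^2)$. It follows that the signal part of $\bT\{\phi_t\}_i$ is
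\[
x_i\,c_{t+1}\big(1+O(t^*\delta_t)\big).
\]

To bound $P_tx$, use the increments $w_s-w_{s-1}$, with $w_{-1}=0$. Put $\iota_0=1$ and $\iota_s=\e^{a_s}-\e^{a_{s-1}}=\Omega(1/d)$ for $s\ge1$. By \eqref{eq:ind}, the increments divided by $\sqrt{p\iota_s}$ have inner products $1_{\{s=s'\}}+O(\delta_t)$. Their inner products with $x$ are $O(\sqrt{\mu\iota_s})$. Thus $\|P_tx\|^2=O(\mu\e^{a_t})=O(k\delta^2\e^{\bar a})$.

Combine these estimates with $c_{t+1}\sqrt k\,\delta=\Omega(1)$. For large $p$,
\[
\big\|(I-P_t)\bT\{\phi_t\}-c_{t+1}x-g_{t+1}\big\|\le Lc_{t+1}\sqrt k\,\delta_t .
\]
Summing over the steps gives $\|u_{t+1}-\hat u_{t+1}\|\le La_{t+1}\sqrt k\,\delta_t$. The map $f(\cdot,a)$ is $L$-Lipschitz and $\bar a\le L/d$. So if $t+1<t^*$, then
\[
\|w_{t+1}-\hat w_{t+1}\|\le L^3\sqrt k\,\delta_t/d .
\]
All these vectors have entries in $[0,L]$, so \eqref{eq:ideal} and Cauchy--Schwarz give \eqref{eq:ind} for $t+1$. If $t+1=t^*$, the same bound holds for $\|w-\hat w\|$, because $\theta a_{t^*}=\bar a$.

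\emph{Step 4: the output.} We have shown that $\|w\|^{2m}=(1+o(1))p^m\e^{\bar b}$ and $\<w,x\>^m=(1+o(1))k^m\e^{\bar b}$. Given $w$, the left side of \eqref{eq:output} is Gaussian with variance at most $\sigma^2=\|w\|^{2m}/m!$. Its mean is zero for $i\notin S$. For $i\in S$, the estimate on tuples in Step 3 shows that its mean is
\[
(1+o(1))\,\sigma\sqrt{\lambda''\e^{\bar b}}=\Omega(\sigma\log p).
\]
The threshold is $2\sigma\sqrt{\log p}$, so a union bound over the nodes finishes the proof.
\end{proof}

\subsection{The low-degree bound}
We use the dual approach of Sohn and Wein \cite{sohnwein}. In the form used in \cite{fusohn} it loses a factor $(1-\rho)^{d-1}$, which is not negligible when $d$ grows. The next lemma avoids this loss by charging only for repeated occurrences of nodes.

A multi-hypergraph $H$ is a vector of multiplicities $(H_e)$. Write $|H|=\sum_eH_e$, $H!=\prod_eH_e!$ and $\binom FH=\prod_e\binom{F_e}{H_e}$. Let $V(H)$ be the set of covered nodes, and put $n_A(H)=|V(H)\setminus A|$. We call $H$ \emph{attached to $A$} if each of its connected components meets $A$.

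\begin{lemma}\label{le:dual}
Take the Bernoulli prior and $A\subset U\subset[p]$. There are functions $C_H^{A,U}$ of $(x_i)_{i\in U}$, indexed by the multi-hypergraphs on $U$, that vanish unless $H$ is attached to $A$ and satisfy
\begin{gather}
\sum_{H\le F}\binom FH\E\big[C_H^{A,U}X^{F-H}\big]=\rho^{|A\cup V(F)|}\quad\text{for all $F$ on $U$},\label{eq:dual1}\\
|C_H^{A,U}|\le\rho^{|A|+n_A(H)}(1+\rho)^{d|H|-n_A(H)} .\label{eq:dual2}
\end{gather}
\end{lemma}
\begin{proof}
We use induction on $|U|$, and for fixed $U$ on $|A|$. For $A=\emptyset$, take $C_0=1$ and all other functions zero. Otherwise fix $j\in A$. Write $H=H_j+H'$, where $H_j$ consists of the hyperedges through $j$, and let $A'=(A\cup V(H_j))\setminus\{j\}$. Define
\[
C_H^{A,U}=\rho\,C_H^{A\setminus\{j\},U}+1_{\{H_j\ne0\}}\,\rho\,(1-x_j)\,C_{H'}^{A',U\setminus\{j\}} .
\]
Both terms vanish unless $H$ is attached to $A$.

For \eqref{eq:dual1}, put $n=|A\cup V(F)|$. If $j\notin V(F)$, only the first term contributes, and it gives $\rho^n$. If $j\in V(F)$, the first term gives $\rho^{n+1}$. In the second, the factor $1-x_j$ forces $H_j=F_j$, and induction gives $\rho(1-\rho)\rho^{n-1}$. The total is again $\rho^n$.

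For \eqref{eq:dual2}, call its right side $R$. If $H_j=0$, the first term is at most $R$ in modulus. Otherwise the first term is at most $\rho R/(1+\rho)$. The second is at most $R/(1+\rho)$, because $d|H_j|-n_A(H_j)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ld}]
Let $D=\lfloor\epsilon\mu/d^2\rfloor$. The case $D=0$ is trivial, so assume $D\ge1$. Then $d^2\le\mu=o(k)$ and \eqref{eq:lambda} applies. Let $h_H$ be the product of the monic Hermite polynomials of degrees $H_e$, and set
\[
\Psi=\sum_{|H|\le D}\frac{\beta^{|H|}}{H!}\,C_H^{\{1\},[p]}\,h_H(Z).
\]
We have $h_F(Y)=\sum_{H\le F}\binom FH(\beta X)^{F-H}h_H(Z)$. So \eqref{eq:dual1} gives $\E[\Psi h_F(Y)]=\E[x_1h_F(Y)]$ whenever $|F|\le D$. Hence $\E[x_1g]=\E[\Psi g]$, and
\[
\E(g-x_1)^2=\rho+\E(g-\Psi)^2-\E\Psi^2\ge\rho-\E\Psi^2 .
\]

Let $\kappa=(1+\rho)^2$ and
\[
\wt_A(H)=\frac{\beta^{2|H|}}{H!}\,\rho^{2n_A(H)}\kappa^{d|H|-n_A(H)} .
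\]
Let $W(A,U)$ be the sum of $\wt_A(H)$ over all $H$ on $U$ that are attached to $A$ and have $|A\cup V(H)|\le dD$. By \eqref{eq:dual2}, $\E\Psi^2\le\rho^2W(\{1\},[p])$. It suffices to prove $W(A,U)\le\e^{|A|/m}$, which we do by induction on $|U|$.

This is clear for $A=\emptyset$. Otherwise split $H=H_j+H'$ as in Lemma~\ref{le:dual}. Then $H'$ is attached to $A'$, and $\wt_A(H)=\wt_A(H_j)\wt_{A'}(H')$. By induction,
\[
W(A,U)\le\e^{(|A|-1)/m}\sum_{H_j}\wt_A(H_j)\,\e^{n_A(H_j)/m}.
\]
The sum over $H_j$ with $s$ hyperedges is $1/s!$ times a sum over ordered lists of hyperedges. Each hyperedge in a list contains $j$, some number $i$ of other nodes that lie in $A$ or in earlier hyperedges, and $m-i$ new nodes. At most $dD$ nodes are not new. Summing over the choice of one hyperedge therefore gives a factor of at most
\[
\beta^2\sum_i\binom{dD}i\binom p{m-i}\kappa^{i+1}\big(\rho^2\e^{1/m}\big)^{m-i}
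\le\frac{\beta^2\kappa}{m!}\big(\mu\e^{1/m}+\kappa dD\big)^m
\le\kappa\,\e\,\lambda\,\e^{\kappa d^2D/\mu}.
\]
By \eqref{eq:lambda}, this is at most $(1+o(1))(1-\epsilon)^2\e^{\epsilon}/m$, which is below $1/m$ for large $p$. So the sum over $H_j$ is at most $\e^{1/m}$, and the induction is complete.
\end{proof}

\begin{thebibliography}{99}
\bibitem{cpsb} L.~Corinzia, P.~Penna, W.~Szpankowski, and J.~M. Buhmann, ``Statistical and computational thresholds for the planted $k$-densest sub-hypergraph problem,'' arXiv:2011.11500, 2020.
\bibitem{nwz} J.~Niles-Weed and I.~Zadik, ``The all-or-nothing phenomenon in sparse tensor PCA,'' in \emph{NeurIPS}, 2020.
\bibitem{dm} Y.~Deshpande and A.~Montanari, ``Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time,'' \emph{Found. Comput. Math.}, vol.~15, 2015.
\bibitem{hwx} B.~Hajek, Y.~Wu, and J.~Xu, ``Submatrix localization via message passing,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2018.
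\bibitem{sohnwein} Y.~Sohn and A.~S. Wein, ``Sharp phase transitions in estimation with low-degree polynomials,'' in \emph{STOC}, 2025.
\bibitem{fusohn} D.~Fu and Y.~Sohn, ``Low-degree estimation thresholds in planted hypergraphs and tensor PCA,'' arXiv:2605.30113, 2026.
\bibitem{luozhang} Y.~Luo and A.~R. Zhang, ``Tensor clustering with planted structures: Statistical optimality and computational limits,'' \emph{Ann. Statist.}, vol.~50, 2022.
\bibitem{choo} D.~Choo and T.~d'Orsi, ``The complexity of sparse tensor PCA,'' in \emph{NeurIPS}, 2021.
\bibitem{wem} A.~S. Wein, A.~El~Alaoui, and C.~Moore, ``The Kikuchi hierarchy and tensor PCA,'' in \emph{FOCS}, 2019.
\bibitem{hastings} M.~B. Hastings, ``Classical and quantum algorithms for tensor principal component analysis,'' \emph{Quantum}, vol.~4, 2020.
\bibitem{mrz} A.~Montanari, D.~Reichman, and O.~Zeitouni, ``On the limitation of spectral methods: From the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors,'' arXiv:1411.6149, 2014.
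\bibitem{hkprss} S.~B. Hopkins, P.~K. Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm, and D.~Steurer, ``The power of sum-of-squares for detecting hidden structures,'' in \emph{FOCS}, 2017.
\bibitem{kwb} D.~Kunisky, A.~S. Wein, and A.~S. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' arXiv:1907.11636, 2019.
\bibitem{aks} N.~Alon, M.~Krivelevich, and B.~Sudakov, ``Finding a large hidden clique in a random graph,'' \emph{Random Structures \& Algorithms}, vol.~13, 1998.
\bibitem{km} D.~Kunisky and S.~Mao, ``Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques,'' arXiv:2609.24780, 2026.
\bibitem{fk} U.~Feige and R.~Krauthgamer, ``The probable value of the Lov\'asz--Schrijver relaxations for maximum independent set,'' \emph{SIAM J. Comput.}, vol.~32, 2003.
\bibitem{barak} B.~Barak, S.~B. Hopkins, J.~Kelner, P.~K. Kothari, A.~Moitra, and A.~Potechin, ``A nearly tight sum-of-squares lower bound for the planted clique problem,'' in \emph{FOCS}, 2016.
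\bibitem{pgm} P.~Hausladen and W.~K. Wootters, ``A `pretty good' measurement for distinguishing quantum states,'' \emph{J. Modern Optics}, vol.~41, 1994.
\bibitem{delsarte} P.~Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Res. Rep. Suppl.}, no.~10, 1973.
\bibitem{kdw} I.~Kerenidis and R.~de~Wolf, ``Exponential lower bound for 2-query locally decodable codes via a quantum argument,'' \emph{J. Comput. Syst. Sci.}, vol.~69, 2004.
\bibitem{fp} A.~S. Bandeira, A.~El~Alaoui, S.~B. Hopkins, T.~Schramm, A.~S. Wein, and I.~Zadik, ``The Franz--Parisi criterion and computational trade-offs in high dimensional statistics,'' in \emph{NeurIPS}, 2022.
\bibitem{bolthausen} E.~Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, vol.~325, 2014.
\bibitem{mw} A.~Montanari and Y.~Wu, ``Statistically optimal first order algorithms: A proof via orthogonalization,'' \emph{Information and Inference}, vol.~13, 2024.
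\bibitem{tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{gm} C.~Godsil and K.~Meagher, \emph{Erd\H{o}s--Ko--Rado Theorems: Algebraic Approaches}. Cambridge University Press, 2016.
\bibitem{ei} A.~Eskenazis and P.~Ivanisvili, ``Polynomial inequalities on the Hamming cube,'' \emph{Probab. Theory Related Fields}, vol.~178, 2020.
\bibitem{dlpg} V.~H. de~la Pe\~na and E.~Gin\'e, \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\end{thebibliography}
\end{document}
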